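# Minimax Excess Risk of Distribution Function Estimation using Judgment Post Stratification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine how closely an estimator of the cumulative distribution function (CDF) at a point, based on judgment post stratification (JPS), can approach the variance of balanced ranked set sampling (RSS). For sample size $n$ and set size $H$, the excess risk is $n^2$ times the difference between the mean square error and the RSS variance, with smoothing bias set aside. We take its worst case over all continuous populations and an unknown ranking mechanism. If $H=o(n)$, the standard empirical and kernel estimators have worst-case excess asymptotic to $(H-1)/4$. We prove that the least value over all estimators is asymptotic to $(\sqrt H-1)^2/4$, and that a simple shrinkage attains it. We then ask how much stochastic ordering of the post strata can help. The constant is unchanged if $H=o(n^{1/3})$. For large $n$ and any $H\ge2$, the optimal order is $\min(H,n^{1/3})$, while affine estimators with rank-dependent weights reach only $\min(H,n^{1/2})$. Finally, for ranking by an unrecorded concomitant and $H=o(n)$, the constant is $(\sqrt d-1)^2/4$ for an explicit effective number of strata $d$, with $d\sim\sqrt{H\log(n/\sqrt H)}$ when $H/\log n\to\infty$.

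## 1 Introduction

When measuring a unit is expensive but comparing units is cheap, ranks can replace part of the measurement effort. In ranked set sampling (RSS), due to McIntyre (1952), sets of $H$ units are ranked and one unit of prescribed rank is measured from each set. The design is balanced if all ranks are used equally often. Estimation of the cumulative distribution function (CDF) in RSS was studied by Stokes and Sager (1988), Huang (1997) and Dümbgen and Zamanzade (2020).

In judgment post stratification (JPS), due to MacEachern et al. (2004), $n$ units are measured first, and each is then ranked within its own set of size $H$. The stratum sizes are therefore random, which costs some precision. Dastbaravarde et al. (2016) computed the variance of the standard estimator, and Frey and Feeman (2012) improved its weights. Wang et al. (2008) and Wang et al. (2012) used stochastic ordering of the strata, and Frey and Ozturk (2011) used other constraints.

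Azizi Kouhanestani, Zamanzade and Goli (2024) studied a class of JPS estimators containing the empirical and kernel distribution functions. For fixed $H$, these have the same asymptotic variance as in balanced RSS. Their simulations nevertheless show clear losses when $H$ is not small compared with $n$, and they ask how ordering of the strata could be used to improve the kernel estimator.

Deciding how much of this loss can be removed requires a lower bound for the second-order term of the risk. Such bounds go back to Levit (1980) and Bickel (1981), and Sudijono et al. (2026) recently obtained one for randomized experiments. In a white noise model, Dalalyan et al. (2006) related the second-order term to the risk of estimating the nuisance function. The closest finite-sample results are those of Mou et al. (2022) for linear functionals. Their lower bounds hold up to constant factors, so they do not resolve a term of smaller order than the leading variance. They propose second-order lower bounds with an exact leading term as a direction for future work.

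We obtain such bounds for JPS. They are worst-case results over continuous populations, without smoothness assumptions. Section 2 defines the excess risk and analyzes two estimators. Section 3 finds the minimax constant $(\sqrt H-1)^2/4$ for $H=o(n)$. Section 4 shows that ordering starts to reduce the worst-case excess only when $H$ reaches order $n^{1/3}$. Section 5 finds the constant for ranking by a concomitant, again for $H=o(n)$. Section 6 contains some final remarks.

## 2 Introduction of the Excess Risk and the Estimators

Let $n\ge3$, $H\ge2$ and $m=n/H$. A model consists of a continuous CDF $F$ and a ranking mechanism. The mechanism may be randomized, is the same for every set, and treats the units of a set symmetrically. The JPS observations $(X_i,R_i)$, $i=1,\ldots,n$, are then i.i.d., and $R_i$ is uniform on $\{1,\ldots,H\}$. We identify the model with the law $P$ of $(X_1,R_1)$, and write $F_{[r]}$ for the CDF of $X_1$ given $R_1=r$.

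Fix a point $t$ and the CDF $K$ of a distribution with bounded support. The function $K$ may depend on $n$ and $H$, but not on the data. Put
$$Y_i=K(t-X_i),\qquad \mu_r=\mathbb E(Y_1\mid R_1=r),\qquad \sigma_r^2=\mathbb V(Y_1\mid R_1=r).$$
For $g\in\mathbb R^H$, write $\bar g=H^{-1}\sum_r g_r$ and $\|g\|^2=H^{-1}\sum_r g_r^2$. Let $\theta=\bar\mu$ and $\sigma^2=H^{-1}\sum_r\sigma_r^2$.

If $K(x)=\mathbb I(x\ge0)$, then $\theta=F(t)$. For a smooth $K$, $\theta$ is the common expectation of the kernel estimators under JPS and balanced RSS. In both cases, the balanced RSS estimator has variance $\sigma^2/n$ when $H$ divides $n$.

**Definition 1.** The excess risk of an estimator $T$, and the minimax excess risk over a class $\mathcal P$, are
$$\mathcal E(T,P)=n^2\left\{\mathbb E_P(T-\theta)^2-\frac{\sigma^2}{n}\right\},\qquad \mathcal E^*(\mathcal P)=\inf_T\sup_{P\in\mathcal P}\mathcal E(T,P).$$
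The infimum is over all measurable functions of the JPS sample.

We consider three classes.

- $\mathcal P_{\rm all}$ contains all models.
- $\mathcal P_{\rm ord}$ contains those with $F_{[1]}\ge\cdots\ge F_{[H]}$. Here $\mu_r$ is nonincreasing in $r$.
- $\mathcal P_{\rm con}$ contains those in which units are ranked by a continuous concomitant, as in Dell and Clutter (1972). Its joint law with $X$ is arbitrary, and its values are not recorded.

In the last case, we may transform the concomitant to a uniform variable $U$. Let $q(u)=\mathbb E(Y\mid U=u)$, and let $\beta_r$ be the Beta$(r,H+1-r)$ density. Then
$$\mu=Bq,\qquad (Bq)_r=\int_0^1q(u)\beta_r(u)\,du. \tag{1}$$

Below, $c$, $C$ and $n_0$ denote positive absolute constants. A division into $b$ *blocks*, $b\le H$, means a division of the ranks into $b$ intervals of size $\lfloor H/b\rfloor$ or $\lceil H/b\rceil$. Block $j$ then contains a fraction $\omega_j\in[1/(2b),2/b]$ of the ranks.

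Let $N_r$ be the number of observations of rank $r$, and let $D$ be the number of nonempty strata. Put $J_r=1/N_r$ if $N_r>0$ and $J_r=0$ otherwise. The estimator of Azizi Kouhanestani et al. (2024) is
$$F_{n;jps}=\frac1D\sum_{i=1}^nJ_{R_i}Y_i.$$
The next lemma is a uniform version of the classical expansion for post stratification (Stephan, 1945).

**Lemma 1 (Standard estimator).** *If $H\le n$, then for every model, $F_{n;jps}$ is unbiased for $\theta$ and*
$$|\mathcal E(F_{n;jps},P)-(H-1)\sigma^2|\le CH^2/n.$$

*Proof.* Dastbaravarde et al. (2016) prove unbiasedness, and their variance formulas can be written as
$$\mathbb V(F_{n;jps})=\sigma^2\,\mathbb E\Big(D^{-2}\sum_rJ_r\Big)+\frac{H\Omega}{H-1}\|\mu-\theta\|^2,\qquad \Omega=\mathbb E\frac1D-\frac1H=\frac1H\sum_{l=1}^{H-1}\Big(\frac lH\Big)^{n-1}.$$
Since $\Omega\le H^{-1}\sum_{j\ge1}e^{-jm/2}$, we have $n^2\Omega=O(H/m)$. Since $\sum_rJ_r\le D$, replacing $D^{-2}$ by $H^{-2}$ changes the first expectation by at most $2\Omega$. It remains to show that $m^2\mathbb EJ_1=m+1-1/H+O(1/m)$.

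Put $z=N_1-m$. If $N_1>0$, then
$$m^2J_1=m-z+z^2/m-z^3/m^2+z^4J_1/m^2.$$
If $N_1=0$, which has probability at most $e^{-m}$, the two sides differ by $4m$. Finally, $\mathbb Ez=0$, $\mathbb Ez^2=m(1-1/H)$, $|\mathbb Ez^3|\le m$, and
$$\mathbb E(z^4J_1)\le(2/m)\mathbb Ez^4+m^4\,\mathbb P(N_1<m/2)=O(m).\qquad\square$$

Our second estimator adjusts for only $d$ functions of the rank. Let $\psi_0=1,\psi_1,\ldots,\psi_{d-1}$ be orthonormal for $\|\cdot\|$, and put $\kappa=\max_r\sum_j\psi_j(r)^2$. Completing the system to a basis shows that $\kappa\le H$. Let
$$\Psi_i=(\psi_0(R_i),\ldots,\psi_{d-1}(R_i))^\top,\qquad \Phi_i=\Psi_i-\mathbb E\Psi_i,\qquad \mathbf M_i=\Psi_i\Psi_i^\top-I.$$
With $\mathbb U_2$ and $\mathbb U_3$ denoting averages over ordered pairs and triples of distinct indices, define
$$T_\psi=\frac1n\sum_iY_i-\mathbb U_2[\Phi_i^\top\Psi_jY_j]+\mathbb U_3[\Phi_i^\top\mathbf M_j\Psi_lY_l].$$
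This is a higher-order correction of the type introduced by Robins et al. (2008).

**Lemma 2 (Projection estimator).** *Let $\mu^\psi$ be the projection of $\mu$ on the span of the $\psi_j$, and let $\rho=\mu-\mu^\psi$. For every model, $T_\psi$ is unbiased and*
$$\mathcal E(T_\psi,P)\le\frac{d-1}4+(n+3\kappa)\|\rho\|^2+\frac{28\kappa d}{n}.$$

*Proof.* Put $e_i=Y_i-\mu^\psi_{R_i}$ and $\zeta_i=\Psi_iY_i-\mathbb E(\Psi_iY_i)$. Since $\mu^\psi_{R_j}=\Psi_j^\top\mathbb E(\Psi_1Y_1)$, substitution gives
$$T_\psi-\theta=\frac1n\sum_ie_i-\mathbb U_2[\Phi_i^\top\Psi_je_j]+\mathbb U_3[\Phi_i^\top\mathbf M_j\zeta_l].$$
The factors $e_i$, $\Phi_i$, $\Psi_ie_i$, $\mathbf M_i$ and $\zeta_i$ all have mean zero. Thus the three terms are centered and uncorrelated. The first has variance $(\sigma^2+\|\rho\|^2)/n$.

Let $\Pi(r,r')=\sum_{j\ge1}\psi_j(r)\psi_j(r')$. Then $n(n-1)$ times the variance of the second term is
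$$\mathbb E[\Pi(R_1,R_2)^2(e_2^2+e_1e_2)]\le\mathbb E[\Pi(R_1,R_1)(\sigma_{R_1}^2+2\rho_{R_1}^2)]\le\frac{d-1}4+2\kappa\|\rho\|^2.$$
The covariance matrices of $\Phi_1$ and $\zeta_1$ are at most $I$, so
$$\mathbb E(\Phi_1^\top\mathbf M_2\zeta_3)^2\le\mathbb E\operatorname{tr}\mathbf M_2^2\le\kappa d.$$
The third variance is therefore at most $6\kappa d/\{n(n-1)(n-2)\}$. Adding the three bounds and using $n\ge3$ completes the proof. $\square$

## 3 Some Minimax Results

Not every collection of stratum distributions can arise from ranking (Frey and Ozturk, 2011), so we first construct the models used in the lower bounds.

Let $G_1$ and $G_0$ be the uniform CDFs on two intervals, to the left and right of $t$ respectively. Choose them so far from $t$ that $K(t-x)$ equals $1$ on the first and $0$ on the second. For $p\in(0,1)^H$, let $P_p$ be the law with uniform ranks and
$$F_{[r]}=p_rG_1+(1-p_r)G_0.$$
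Under $P_p$, the $Y_i$ are binary, $\theta=F(t)=\bar p$ and $\sigma^2=\bar v$, where $v_r=p_r(1-p_r)$. In particular, all our lower bounds also apply to estimation of $F(t)$ itself.

**Lemma 3 (Attainable models).** *If $|p_r-\bar p|\le\bar p(1-\bar p)$ for all $r$, then $P_p\in\mathcal P_{\rm all}$. If $p=Bq$ for a measurable $q:[0,1]\to[0,1]$, then $P_p\in\mathcal P_{\rm con}$. In either case, $P_p\in\mathcal P_{\rm ord}$ if $p$ is nonincreasing.*

*Proof.* Write $p_r=\bar p+\bar p(1-\bar p)z_r$, where $|z_r|\le1$ and $\sum_rz_r=0$. Take the population $\bar pG_1+(1-\bar p)G_0$, and suppose that a set contains $k$ units with $Y=1$. The numbers
$$\frac kH+\frac{k(H-k)}{H(H-1)}z_r,\qquad r=1,\ldots,H,$$
lie in $[0,1]$ and sum to $k$. They are therefore the inclusion probabilities of some random $k$-subset of the ranks. Assign these ranks in random order to the $k$ units, and the other ranks in random order to the other units. Since $k$ is Binomial$(H,\bar p)$, the unit of rank $r$ has $Y=1$ with probability $p_r$.

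For the second assertion, let $X$ have CDF $q(U)G_1+(1-q(U))G_0$ given the concomitant $U$. The last assertion follows from $G_1\ge G_0$. $\square$

Let $L(s)=e^s/(1+e^s)$. If all the logits $L^{-1}(p_r)$ lie in an interval of length $2\delta$, then so does $L^{-1}(\bar p)$, and comparing odds gives
$$|p_r-\bar p|\le(e^{2\delta}-1)\,\bar p(1-\bar p). \tag{2}$$
Hence Lemma 3 applies whenever $\delta\le1/3$.

The next lemma keeps the remainder that is discarded in the usual proof of the van Trees inequality. In JPS, this remainder is governed by the imbalance
$$\Lambda=\sum_r(N_r-m)p_r.$$

**Lemma 4 (Information inequality).** *Let $s$ have a $C^1$ density $w$ with $I(w)=\int w'^2/w<\infty$, and let $a$ be an independent random vector. Let $p=p(s,a)$ be $C^1$ in $s$, with $P_p\in\mathcal P$. Put $u_r=\partial_sp_r$, assume that $u_r/v_r$ is bounded, and define*
$$\mathcal V=\mathbb E\,\mathbb V(\Lambda\mid\text{data},s),\qquad \Gamma=\frac nH\sum_r\mathbb E\frac{(u_r-v_r)^2}{v_r}.$$
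*Then for every $0<\gamma<1$,*
$$\mathcal E^*(\mathcal P)\ge(1-\gamma)\mathcal V-\Gamma/\gamma-I(w).$$

*Proof.* The pairs $(Y_i,R_i)$ are sufficient for $p$. By Jensen's inequality, we may assume that $T$ depends only on them, and hence is bounded. Put
$$S=\sum_i(Y_i-p_{R_i}),\qquad \Delta=\sum_i(Y_i-p_{R_i})\Big(\frac{u_{R_i}}{v_{R_i}}-1\Big).$$
The derivative in $s$ of the joint log density is $Z=S+\Delta+w'(s)/w(s)$. Integration by parts gives $\mathbb E[(T-\theta)Z]=\mathbb E\bar u$. Also, $\mathbb EZ^2=(n/H)\sum_r\mathbb E(u_r^2/v_r)+I(w)$. Expanding the square, we obtain
$$\mathbb E\{n(T-\theta)-Z\}^2=\mathbb E\,\mathcal E(T,P_p)+\Gamma+I(w). \tag{3}$$
Now $n(T-\theta)-Z=A-\Delta$, where
$$A=\Lambda+nT-\sum_iY_i-w'(s)/w(s).$$
As $A-\Lambda$ is a function of the data and $s$, we have $\mathbb EA^2\ge\mathcal V$. Since $\mathbb E\Delta^2=\Gamma$ and $2A\Delta\le\gamma A^2+\Delta^2/\gamma$, the result follows from (3). $\square$

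We also need a binomial inequality. If $M$ is Binomial$(n,\omega)$ and $x,y>0$, then
$$\mathbb E\frac{(M-n\omega)^2}{xM+y}\ge\frac{n\omega(1-\omega)}{x(n\omega+1)+y}. \tag{4}$$
This is Jensen's inequality for the law of $M$ reweighted by $(M-n\omega)^2$, whose mean is $n\omega+1-2\omega$.

**Lemma 5 (Least favorable prior).** *Divide the ranks into $b\ge2$ blocks, and let $\mathcal A_1,\ldots,\mathcal A_b\subset[-\delta,\delta]$ be intervals of length $\eta$. Suppose that $\mathcal P$ contains every $P_p$ with $p_r=L(s+a_j)$ on block $j$, where $s\in\mathbb R$ and $a_j\in\mathcal A_j$. Put*
$$I_a=\frac{4\pi^2}{\eta^2},\qquad \tau=b\Big\{\frac\delta4+\frac{2b(I_a+1)}n\Big\}.$$
*Then $\mathcal E^*(\mathcal P)\ge(\sqrt b-1)^2/4-\tau$. Every estimator that is unbiased on $\mathcal P$ has worst-case excess at least $(b-1)/4-\tau$.*

*Proof.* Give the $a_j$ independent squared-cosine densities on the $\mathcal A_j$, vanishing at the endpoints. Each has Fisher information $I_a$. Here $u=v$, so $\Gamma=0$, and letting $\gamma\to0$ in Lemma 4 gives $\mathcal E^*(\mathcal P)\ge\mathcal V-I(w)$.

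Let $M_j$ be the number of observations in block $j$, so that $\Lambda=\sum_j(M_j-n\omega_j)L(s+a_j)$. Put $x_j=\mathbb E\{L'(s+a_j)\mid s\}$. Since $|L''|\le L'\le1/4$, we have $L'(s)-\delta/4\le x_j\le1/4$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error for a function $g(a_j)$ from below by $(\mathbb Eg')^2$ divided by the sum of the mean Fisher information and $I_a$. Given $s$ and the ranks, it shows that the expected posterior variance of $L(s+a_j)$ is at least $x_j^2/(M_jx_j+I_a)$. The $a_j$ are independent given the data and $s$. Therefore, by (4),
$$\mathcal V\ge\sum_j(1-\omega_j)\,\mathbb E\frac{n\omega_jx_j^2}{n\omega_jx_j+x_j+I_a}\ge\sum_j(1-\omega_j)\Big(\mathbb Ex_j-\frac{I_a+1}{n\omega_j}\Big)\ge(b-1)\mathbb EL'(s)-\tau. \tag{5}$$

Now let $L(s)$ have the Beta$(\ell,\ell)$ distribution, with $\ell=(\sqrt b-1)/2$. Then $w\propto(L')^\ell$ and $w'/w=\ell(1-2L)$, so
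$$\mathbb EL'(s)=\frac{\ell}{2(2\ell+1)},\qquad I(w)=\frac{\ell^2}{2\ell+1}.$$
As $b-1=4\ell(\ell+1)$, we get $(b-1)\mathbb EL'(s)-I(w)=\ell^2$. This proves the first assertion.

For an unbiased $T$, apply the same sufficiency reduction. Differentiating $\mathbb E_{P_p}T=\theta$ in $s$ gives $\mathbb E_{P_p}[(T-\theta)S]=\sigma^2$. Hence
$$\mathcal E(T,P_p)=\mathbb E_{P_p}\{n(T-\theta)-S\}^2=\mathbb E_{P_p}\Big(\Lambda+nT-\sum_iY_i\Big)^2.$$
Fix $s=0$, average over $a$, and use (5) with $L'(0)=1/4$. $\square$

The bound is attained by shrinking the standard estimator toward $1/2$, in the manner of Hodges and Lehmann (1950):
$$\widetilde F=\frac{nF_{n;jps}+\alpha/2}{n+\alpha},\qquad \alpha=\sqrt H-1.$$

**Theorem 1 (Exact constant).** *For $2\le H\le n/27$,*
$$\frac{(\sqrt H-1)^2}4-21H\Big(\frac Hn\Big)^{1/3}\le\mathcal E^*(\mathcal P_{\rm all})\le\sup_{P\in\mathcal P_{\rm all}}\mathcal E(\widetilde F,P)\le\frac{(\sqrt H-1)^2}4+\frac{CH^2}n.$$
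*In particular, if $n\to\infty$ and $H=o(n)$, then $\mathcal E^*(\mathcal P_{\rm all})\sim(\sqrt H-1)^2/4$. Under the same condition, the minimax excess among unbiased estimators is asymptotic to $(H-1)/4$, and $F_{n;jps}$ attains it.*

*Proof.* Apply Lemma 5 with $b=H$, $\delta=(H/n)^{1/3}$ and $\mathcal A_j=[-\delta,\delta]$. The models are attainable by (2), and $\tau\le21H\delta$. This gives both lower bounds, and Lemma 1 then settles the unbiased case.

For $\widetilde F$, note that $H-1=\alpha^2+2\alpha$. Also $(\theta-1/2)^2\le1/4-\sigma^2$, because $Y_1\in[0,1]$. By Lemma 1,
$$(n+\alpha)^2\,\mathbb E(\widetilde F-\theta)^2=n^2\mathbb V(F_{n;jps})+\alpha^2(\theta-\tfrac12)^2\le(n+2\alpha)\sigma^2+\frac{\alpha^2}4+\frac{CH^2}n.$$
Multiply by $n^2/(n+\alpha)^2$ and use $n(n+2\alpha)\le(n+\alpha)^2$. $\square$

**Remark 1.** Asymptotically, the fraction of the standard estimator's worst-case excess that can be removed is exactly $2/(\sqrt H+1)$. For the set sizes simulated by Azizi Kouhanestani et al. (2024), the limits as $n\to\infty$ are as follows.

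| $H$ | Standard estimator | Best possible | Removable fraction |
|---|---|---|---|
| 3 | 0.500 | 0.134 | 73% |
| 5 | 1.000 | 0.382 | 62% |
| 10 | 2.250 | 1.169 | 48% |

**Remark 2.** The analogy with Dalalyan et al. (2006) suggests the value $(H-1)/4$, which is the cost of estimating $H-1$ contrasts among the strata. Theorem 1 confirms this for unbiased estimators and for $H\to\infty$ with $H=o(n)$. For every fixed $H$, the minimax constant is strictly smaller.

## 4 CDF Estimation using Ordered Strata

We now assume that the strata are stochastically ordered. Split the sample into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. From each part, compute a nonincreasing vector $g\in[0,1]^H$ minimizing $\sum_i(Y_i-g_{R_i})^2$, using any fixed rule to fill empty strata. Let $g^{(i)}$ be the fit from the part that does not contain observation $i$, and define
$$T_{iso}=\frac1n\sum_{i=1}^n\Big(Y_i-g^{(i)}_{R_i}+\overline{g^{(i)}}\Big).$$
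Our upper bound combines the usual cross-fitting argument (see Mou et al., 2022, Theorem 1) with the martingale method of Zhang (2002).

**Theorem 2 (Value of the ordering).**

*(i) If $n\to\infty$ and $H=o(n^{1/3})$, then $\mathcal E^*(\mathcal P_{\rm ord})\sim(\sqrt H-1)^2/4$. For fixed $H$, the same holds for $\mathcal P_{\rm ord}\cap\mathcal P_{\rm con}$.*

*(ii) The estimator $T_{iso}$ is unbiased under every model. For all $n\ge n_0$ and $H\ge2$,*
$$c\min(H,n^{1/3})\le\mathcal E^*(\mathcal P_{\rm ord})\le\sup_{P\in\mathcal P_{\rm ord}}\mathcal E(T_{iso},P)\le C\min(H,n^{1/3}).$$

*Proof.* **Lower bounds.** Let $2\le b\le\min(H,n^{1/3}/3)$ and $\delta=b/n^{1/3}$. Cut $[-\delta,\delta]$ into $b$ equal intervals $\mathcal A_j$, numbered from right to left. Every vector $p$ in Lemma 5 is then nonincreasing and, by (2), attainable. Since $I_a=\pi^2n^{2/3}$, we get
$$\mathcal E^*(\mathcal P_{\rm ord})\ge\frac{(\sqrt b-1)^2}4-\frac{21b^2}{n^{1/3}}. \tag{6}$$
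Taking $b=H$ and using the upper bound of Theorem 1 proves the first assertion of (i). Since $(\sqrt b-1)^2/4\ge b/47$, taking $b=\min(H,\lfloor n^{1/3}/2000\rfloor)$ proves the lower bound in (ii).

For fixed $H$, the $\beta_r$ are linearly independent polynomials. Hence $B$ has a linear right inverse $B^-$ with values in their span. The function $q=\bar p+B^-(p-\bar p)$ satisfies $Bq=p$, and (2) gives
$$\|q-\bar p\|_\infty\le C_H(e^{2\delta}-1)\,\bar p(1-\bar p).$$
As $\delta\to0$, all the models used in (6) belong to $\mathcal P_{\rm con}$ for large $n$. This completes (i).

**Risk of the isotonic fit.** Let $g$ be the fit from $k$ observations. Fix $1\le h\le r\le H$, and let $M$ count the observations with ranks in $[r-h+1,r]$. The min–max formula (Robertson et al., 1988) states that the fit at a nonempty stratum is the minimum over left endpoints of the maximum over right endpoints of the average response on an interval containing it. If $M\ge1$, applying it to the last nonempty stratum not exceeding $r$ gives
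$$g_r\le\mu_{r-h+1}+\max_{j\ge M}|S_j|/j.$$
Here $S_j$ are the partial sums of $Y_i-\mu_{R_i}$ over observations of rank at least $r-h+1$, listed by rank.

Given the ranks, Doob's inequality on the ranges $[2^iM,2^{i+1}M)$ bounds the second moment of the maximum by $4/M$. If $M=0$, we use $|g_r-\mu_r|\le1$. Since $\mathbb E(M+1)^{-1}\le H/(kh)$, it follows that
$$\mathbb E(g_r-\mu_r)_+^2\le2(\mu_{r-h+1}-\mu_r)^2+\frac{16H}{kh}. \tag{7}$$
The choice $h=1$ gives $16H/k$.

Next, consider the levels $x=2^ik^{-1/3}\le1$, $i\ge0$, and put $h_x=\lceil H/(kx^2)\rceil$. Call $r$ good at level $x$ if $h_x\le r$ and $\mu_{r-h_x+1}-\mu_r\le x$. For such $r$, the bound (7) is at most $18x^2$. Since $\sum_{r\ge h_x}(\mu_{r-h_x+1}-\mu_r)\le h_x-1$, the fraction of ranks that are not good at level $x$ is at most $2/(kx^3)$. Using the smallest good level for each rank, or the bound $1$ if there is none, we find
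$$\frac1H\sum_r\mathbb E(g_r-\mu_r)_+^2\le18k^{-2/3}+\sum_x72x^2\frac2{kx^3}\le Ck^{-2/3}.$$
The negative parts are treated symmetrically. Thus
$$\mathbb E\|g-\mu\|^2\le C\min(H/k,k^{-2/3}). \tag{8}$$

**Cross-fitting.** Write $n(T_{iso}-\theta)=S+D_1+D_2$, where $S=\sum_i(Y_i-\mu_{R_i})$ and $D_j$ is the sum of $\mu_{R_i}-\theta-g^{(i)}_{R_i}+\overline{g^{(i)}}$ over part $j$. Given the other part, $D_j$ is a sum of centered i.i.d. functions of the ranks in part $j$. This proves unbiasedness under every model, and shows that $D_j$ is uncorrelated with the terms of $S$ from the other part. Conditioning also on the ranks in part $j$ shows that it is uncorrelated with the remaining terms. Hence
$$\mathcal E(T_{iso},P)=\mathbb E(D_1+D_2)^2\le2n\max_i\mathbb E\|g^{(i)}-\mu\|^2,$$
and (8) completes the proof. $\square$

Call an estimator *affine* if it equals $c_0+\sum_ic_iY_i$, with coefficients that are arbitrary functions of the rank vector $\mathbf R$. Examples are $F_{n;jps}$, the estimator of Frey and Feeman (2012), $\widetilde F$, $T_\psi$, and post stratification after merging strata according to their sizes. The next result is a second-order analogue of the gap between linear and nonlinear estimation of functions of bounded variation (Donoho and Johnstone, 1998).

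**Theorem 3 (Limit of reweighting).** *For all $n\ge n_0$ and $H\ge2$,*
$$c\min(H,\sqrt n)\le\inf_{T\ \mathrm{affine}}\ \sup_{P\in\mathcal P_{\rm ord}}\mathcal E(T,P)\le C\min(H,\sqrt n).$$

*Proof.* For the upper bound, let the $\psi_j$ span the functions that are constant on each of $b=\min(H,\lceil\sqrt n\rceil)$ blocks. Then $\kappa=\max_j1/\omega_j\le2b$. Monotonicity gives $\|\rho\|^2\le2/b$, and $\rho=0$ if $b=H$. Lemma 2 now gives the bound $Cb$.

For the lower bound, let $T$ be affine, with worst-case excess $E_T$. For $0\le j\le H$, let $p^{(j)}_r$ equal $0.6$ for $r\le j$ and $0.4$ otherwise. By Lemma 3, these define models in $\mathcal P_{\rm ord}$, all with $\sigma^2=0.24$. Put
$$e_r=n\sum_{i:R_i=r}c_i-N_r,\qquad A_j=n\Big\{\mathbb E_{p^{(j)}}(T\mid\mathbf R)-\overline{p^{(j)}}\Big\}.$$
Then $5(A_j-A_{j-1})=N_j-m+e_j$, and hence $\sum_re_r=5(A_H-A_0)$. Within each stratum, $\sum c_i^2$ is smallest for equal weights. Therefore
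$$\mathcal E(T,P_{p^{(j)}})\ge\mathbb E\Big\{0.24\sum_re_r^2J_r+2.4(A_H-A_0)+A_j^2\Big\}.$$
Average these bounds with weight $1/\{2(H+1)\}$ on every $j$ and additional weight $1/4$ on each of $j=0$ and $j=H$. As $x^2/4\pm2.4x\ge-6$, we obtain
$$E_T+12\ge\mathbb E\,\Xi,\qquad \Xi=0.24\sum_re_r^2J_r+\frac1{2(H+1)}\sum_jA_j^2.$$

Let $h=\lceil H/\sqrt n\rceil$, which is at most $H/2$ for $n\ge16$. For $0\le j\le H-h$, put $M_j=N_{j+1}+\cdots+N_{j+h}$. Then
$$M_j-mh=5(A_{j+h}-A_j)-\sum_{r=j+1}^{j+h}e_r.$$
Since $e_r=0$ in empty strata, the Cauchy–Schwarz inequality yields
$$\frac{(M_j-mh)^2}{hM_j+50H}\le\frac1h\sum_{r=j+1}^{j+h}e_r^2J_r+\frac{A_j^2+A_{j+h}^2}H.$$
The right sides sum over $j$ to at most $6\Xi$. By (4) and $h\le H\le mh^2$, each left side has expectation at least $1/(104h)$. There are at least $H/2$ values of $j$, so $E_T+12\ge c\min(H,\sqrt n)$. By Theorem 2, $E_T$ is bounded below by a positive absolute constant, so the term $12$ can be absorbed. $\square$

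## 5 CDF Estimation using a Concomitant Variable

Under ranking by a concomitant, (1) forces $\mu_r$ to vary smoothly with $r$, however irregular $q$ may be. This reduces the number of contrasts that must be estimated.

Let $\phi_j$ be the orthonormal Legendre polynomials on $[0,1]$. Viewing $B$ as a map from $L^2[0,1]$ to $(\mathbb R^H,\|\cdot\|)$, the operator $B^*B$ is the Bernstein–Durrmeyer operator. Derriennic (1981) showed that
$$B^*B\phi_j=\lambda_j\phi_j,\qquad \lambda_j=\prod_{i=1}^j\frac{H-i}{H+i}\quad(j<H),\qquad \lambda_j=0\quad(j\ge H).$$
Thus the vectors $\psi_j=\lambda_j^{-1/2}B\phi_j$, $0\le j<H$, are orthonormal, with $\psi_0=1$. Define the effective number of strata by
$$d=\#\{0\le j<H:\ n\lambda_j\ge\sqrt H\}.$$

**Theorem 4 (Exact constant with a concomitant).** *If $n\to\infty$ and $2\le H=o(n)$, then*
$$\mathcal E^*(\mathcal P_{\rm con})\sim\frac{(\sqrt d-1)^2}4.$$
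*Here $d=H$ whenever $n\ge4^H$, and $d\sim\sqrt{H\log(n/\sqrt H)}$ if also $H/\log n\to\infty$.*

*Proof.* We have $\lambda_{H-1}=\binom{2H-1}{H}^{-1}\ge\sqrt H\,4^{-H}$. Moreover, $-\log\lambda_j\ge j(j+1)/H$, and the two sides are asymptotically equal for $1\le j=o(H)$. These facts give the statements about $d$. They also give $d-1\le\sqrt{H\log n}$, and $d/\sqrt H\to\infty$ whenever $H\to\infty$.

By passing to subsequences, we may assume that $H$ is fixed or tends to infinity. The first case follows from Theorems 1 and 2(i). In the second case, we must show that $\mathcal E^*(\mathcal P_{\rm con})\sim d/4$.

**Upper bound.** Use Lemma 2 with $\psi_0,\ldots,\psi_{d-1}$. By (1),
$$\|\rho\|^2=\sum_{j\ge d}\lambda_j\Big(\int_0^1q\phi_j\Big)^2\le\lambda_d\le\frac{\sqrt H}n.$$
Hence $\mathcal E(T_\psi,P)\le d/4+4\sqrt H+28Hd/n=(1+o(1))d/4$, uniformly on $\mathcal P_{\rm con}$.

**Construction of the prior.** Fix $0<\varepsilon<1/10$ and put $k=\lfloor(1-\varepsilon)(d-1)\rfloor$. The sequence $-\log\lambda_j$ is convex and vanishes at zero. Thus $\lambda_k\ge\lambda_{d-1}^{1-\varepsilon}$, which gives
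$$n\lambda_k\ge\sqrt H\,n^{\varepsilon/2}. \tag{9}$$
For $a\in\mathbb R^k$, let $Q_a=\sum_{j=1}^ka_j\lambda_j^{-1/2}\phi_j$, so that $BQ_a=\sum_ja_j\psi_j$. We need $Q_a$ to be uniformly small, although Legendre polynomials are large near the endpoints.

Consider the Chebyshev nodes $y_l=(1+\cos\vartheta_l)/2$, where $\vartheta_l=(l+\frac12)\pi/(k+1)$ and $0\le l\le k$. Let $V$ be the space of those $a$ for which $Q_a(y_l)=0$ whenever $\min(\vartheta_l,\pi-\vartheta_l)<\varepsilon$. Its dimension satisfies $\nu\ge(1-\varepsilon)k-2$. Let $a$ be centered Gaussian on $V$, with covariance $(\varepsilon n)^{-1}$ times the identity.

We use two classical inequalities. First, $\phi_j((1+\cos\vartheta)/2)^2\le2/\sin\vartheta$ for $0<\vartheta<\pi$ (Szegő, 1975, Theorem 7.3.3). Second, every polynomial $Q$ of degree at most $k$ satisfies $\|Q\|_\infty\le\{1+\frac2\pi\log(k+1)\}\max_l|Q(y_l)|$ (Rivlin, 1974). By the first inequality and (9), at every node,
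$$\mathbb V\{Q_a(y_l)\}\le\frac{2k}{\varepsilon n\lambda_k\sin\varepsilon}\le C_\varepsilon n^{-\varepsilon/2}\sqrt{\log n}.$$
The second inequality and a Gaussian tail bound show that the event $\mathcal G=\{\|Q_a\|_\infty<\varepsilon/2\}$ fails with probability smaller than every power of $1/n$.

Choose a $C^1$ function $\chi$ with $|\chi|\le\varepsilon$, $|\chi'|\le1$ and $\chi(x)=x$ for $|x|\le\varepsilon/2$. Let $s$ have the squared-cosine density $w$ on $[-\varepsilon,\varepsilon]$, and put
$$p=L(s)+g(a),\qquad g(a)=B(\chi\circ Q_a).$$
Lemma 3 gives $P_p\in\mathcal P_{\rm con}$. In the notation of Lemma 4,
$$v_r\ge\tfrac14-2\varepsilon^2,\qquad |u_r-v_r|=|g_r|\,|1-2L(s)-g_r|\le2\varepsilon|g_r|.$$
Since $\|g\|=|a|$ on $\mathcal G$ and $\mathbb E|a|^2=\nu/(\varepsilon n)$, we have
$$\Gamma\le20\varepsilon\nu+o(1). \tag{10}$$

**Posterior variance.** Let $x_r$ be the orthogonal projection of $(\psi_1(r),\ldots,\psi_k(r))^\top$ on $V$. Then $|x_r|^2\le H$, and $x_{R_1}$ has mean zero and identity covariance on $V$. Put
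$$\xi=\sum_ix_{R_i}=\sum_r(N_r-m)x_r.$$
Independence of the ranks gives
$$\mathbb E|\xi|^2=n\nu,\qquad \mathbb E\sum_i\langle x_{R_i},\xi\rangle^2=n\{\mathbb E|x_{R_1}|^4+(n-1)\nu\}\le n\nu(n+H). \tag{11}$$
Given $s$ and the ranks, differentiate the joint log density of $a$ and the $Y_i$ with respect to $a$ in the direction $\xi$. The derivative is
$$Z_\xi=\sum_i\frac{Y_i-p_{R_i}}{v_{R_i}}\,\partial_\xi p_{R_i}-\varepsilon n\langle a,\xi\rangle.$$
For $\widehat\Lambda=\mathbb E(\Lambda\mid\text{data},s)$, integration by parts gives $\mathbb E[(\widehat\Lambda-\Lambda)Z_\xi]=\mathbb E\,\partial_\xi\Lambda$. Hence $\mathcal V\ge(\mathbb E\,\partial_\xi\Lambda)^2/\mathbb EZ_\xi^2$, where
$$\mathbb EZ_\xi^2=\mathbb E\sum_i(\partial_\xi p_{R_i})^2/v_{R_i}+\varepsilon n\,\mathbb E|\xi|^2.$$
On $\mathcal G$, we have $\partial_\xi p_r=\langle x_r,\xi\rangle$ and $\partial_\xi\Lambda=|\xi|^2$. Everywhere,
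$$|\partial_\xi p_r|\le\|Q_\xi\|_\infty\le(k+1)\lambda_k^{-1/2}n\sqrt H,$$
which is bounded by a power of $n$. The complement of $\mathcal G$ therefore contributes $o(1)$ to both expectations. By (11),
$$\mathcal V\ge\frac{\{n\nu+o(1)\}^2}{n\nu(n+H)/(\frac14-2\varepsilon^2)+\varepsilon n^2\nu+o(1)}\ge\{1-C\varepsilon-o(1)\}\frac\nu4. \tag{12}$$

Finally, apply Lemma 4 with $\gamma=\sqrt\varepsilon$. Since $I(w)$ is fixed and $\nu\to\infty$, (10) and (12) give
$$\liminf_{n\to\infty}\frac{4\,\mathcal E^*(\mathcal P_{\rm con})}d\ge1-C\sqrt\varepsilon.$$
Letting $\varepsilon\to0$ completes the proof. $\square$

**Remark 3.** The model $P_p$ with $p\equiv1/2$ belongs to all three classes. By Lemma 1, $F_{n;jps}$ has worst-case excess asymptotic to $(H-1)/4$ on each of them when $H=o(n)$. In this range, it can therefore be improved by an unbounded factor under ordering if $H/n^{1/3}\to\infty$, and under concomitant ranking if $H/\log n\to\infty$.

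## 6 Discussion

We have measured the unavoidable cost of the random stratum sizes in JPS. For fixed $H$, a one-line modification of the standard estimator is minimax to second order. Knowing that the strata are ordered and arise from a concomitant does not lower the limiting constant. Such knowledge becomes valuable for large sets. Once $H/n^{1/3}\to\infty$, full use of the ordering requires an estimator that is not affine in the responses.

These conclusions concern the worst case, and they do not exclude gains from isotonization under particular ranking mechanisms. The constants in the remainder terms were not optimized, so the lower bounds are not numerically informative for small samples. The estimators are designed for a fixed $t$ and need not be CDFs as functions of $t$. The least favorable populations have no mass near $t$. Our bounds therefore do not cover classes with a positive and uniformly smooth density at $t$, where smoothing contributes its own second-order gain.

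Two exact constants remain to be found: that for $\mathcal P_{\rm all}$ when $H$ is proportional to $n$, and that for $\mathcal P_{\rm ord}$ when $H$ is of order $n^{1/3}$ or larger.
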